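# A STEP-SIZE THRESHOLD FOR SELF-PLAY NATURAL POLICY GRADIENT IN FINITE-HORIZON TURN-BASED ZERO-SUM GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a tabular Markov decision process with horizon $H$ and rewards in $[0,1]$, exact natural policy gradient (NPG) with constant step size $\eta$ and uniform initialization has optimality gap at most $H\log|\mathcal A|/(\eta T)+H^2/T$, so no step size is too large. A recent note of Korea Superintelligence Labs obtains a lower bound from an "amplifier" that converts early regret into a late gap, and asks whether amplifiers can multiply regret. We show that they can once some states belong to an opponent running the same algorithm, and we locate the step size at which the cost becomes superpolynomial. For large $H$ and every $\eta\ge C\log H/H^2$ we construct a two-action turn-based zero-sum game, depending on $(H,\eta)$ and with no restriction on its number of states, in which each of the first $\exp(c\min\{\eta H^2,\sqrt H\})$ iterates has duality gap at least $H/128$. An upper bound matches the exponent up to a constant factor when $\eta\le H^{-3/2}$. Hence, among step sizes that are at least inverse polynomial, the worst-case constant in front of $1/T$ is polynomial in $H$ if and only if $\eta=O(\log H/H^2)$. At the best step size it is $H^3$ up to a logarithm, and as $\eta\to\infty$ it is $e^{\Theta(H)}$. With only $H+2$ states the same gap can last for $\exp(c\sqrt{\eta H^2})$ iterations, provided $CH^{-2}\le\eta\le H^{-4/3}$.

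## 1. Introduction

1.1. **The objects.** By a *game* we mean a finite-horizon turn-based zero-sum game. It has finite sets $\mathcal S$ and $\mathcal A$, with $|\mathcal A|\ge2$, a start state $s_0$, and for each layer $h\le H$ a kernel $P^h$ and rewards $R^h(s,a)\in[0,1]$. Each state belongs to Max, written $\varsigma(s)=1$, or to Min, written $\varsigma(s)=-1$. A nonstationary policy $\pi=(\mu,\nu)$ consists of Max's part and Min's part. Its values are given by $V^{\pi,H+1}=0$ and

$$Q^{\pi,h}=R^h+P^hV^{\pi,h+1},\qquad V^{\pi,h}(s)=\sum_a\pi^h(a\mid s)\,Q^{\pi,h}(s,a).$$

*Self-play NPG* starts from the uniform policy and updates all states and layers at once, using exact action-values:

$$\pi^h_{t+1}(a\mid s)\ \propto\ \pi^h_t(a\mid s)\exp\big(\varsigma(s)\,\eta\,Q^{\pi_t,h}(s,a)\big).\tag{1}$$

We measure progress by the duality gap

$$\operatorname{gap}(\mu,\nu)=\max_{\mu'}V^{(\mu',\nu),1}(s_0)-\min_{\nu'}V^{(\mu,\nu'),1}(s_0).$$

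If Min owns no state, these are the usual Markov decision process, NPG iteration and optimality gap. The letters $c,C$ and all implied constants denote positive absolute constants.

1.2. **The source, and its question.** For a single player, Barua and Khodadadian [1, Theorem 1] prove

$$\operatorname{gap}(\pi_T)\le\frac{H\log|\mathcal A|}{\eta T}+\frac{H^2}{T}.\tag{2}$$

The note [2] constructs two-action processes with gap at least $(H-1)/(4T)$, and at least $(H-1)/(8\eta T)$ when $\eta T\ge1$. Its *amplifier* is a choice between a block that is still learning and a constant alternative. Because NPG compares cumulative action-values, the block is penalized for its early mistakes long after it has corrected them.

Section 6 of [2] observes that one amplifier only conserves regret. It asks whether several can multiply it, and it proposes studying the limit $\eta\to\infty$.

With one player, (2) leaves room for a factor of $H$ at most. Its proof depends on values improving monotonically. An opponent removes the monotonicity but keeps the problem easy: if both players switch to greedy actions simultaneously, the last $k$ layers are solved after $k$ rounds. We ask what becomes of (2) in this setting.

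1.3. **Results.** The main result is the following.

**Theorem 1.1** (Theorem A). *There are constants $c,C$ such that, for all $H\ge C$ and $\eta\ge C\log H/H^2$, some two-action game of horizon $H$ satisfies*

$$\operatorname{gap}(\pi_T)\ge\frac H{128}\qquad\text{for every }T\le\exp\big(c\min\{\eta H^2,\sqrt H\}\big).$$

It is complemented by two upper bounds, which are much easier.

**Theorem 1.2** (Theorem B). *In every game, for all $\eta>0$ and $T\ge1$,*

$$\operatorname{gap}(\pi_T)\le\min\left\{\frac{8H\log|\mathcal A|}{\eta T}\,(1+\eta H)^H,\quad\frac{2H\log|\mathcal A|}{\eta T}+\frac{H(2|\mathcal A|)^H}{T}\right\}.$$

Let $K(H,\eta)$ be the supremum of $T\operatorname{gap}(\pi_T)$ over all $T\ge1$ and all two-action games of horizon $H$, with any finite number of states.

**Corollary 1.3** (Corollary C: the threshold). *For all sufficiently large $H$:*

1. *$\log K(H,\eta)=\Theta(\eta H^2)$ whenever $C\log H\le\eta H^2\le\sqrt H$.*
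2. *For step sizes $\eta_H\ge H^{-O(1)}$, the constant $K(H,\eta_H)$ is polynomially bounded in $H$ if and only if $\eta_H=O(\log H/H^2)$.*
3. *$cH^3/\log H\le\inf_{\eta>0}K(H,\eta)\le16H^3$.*

For one player the infimum in part 3 is at most $H^2$, by (2).

The game in Theorem 1.1 may have superpolynomially many states. A slowdown also occurs in small games.

**Theorem 1.4** (Theorem D: few states). *There are constants $c,C$ such that, for $CH^{-2}\le\eta\le H^{-4/3}$, some two-action game of horizon $H$ with at most $H+2$ states satisfies $\operatorname{gap}(\pi_T)\ge H/128$ for every $T\le\exp(c\sqrt{\eta H^2})$.*

For large $H$ and $\eta>H^{-4/3}$, take the game for step size $H^{-4/3}$ and multiply its rewards by $H^{-4/3}/\eta$. The iterates do not change, so the gap stays at least $H^{-1/3}/(128\eta)$ for $\exp(cH^{1/3})$ iterations.

**Theorem 1.5** (Theorem E: the large-step limit). *There are constants $c,C$ such that for every $H\ge C$ there are a two-action game and a number $\eta_0(H)$ with the following property. For all $\eta\ge\eta_0(H)$, among any three consecutive iterates with $1\le T\le e^{cH}$, at least one has gap at least $H/4000$. Consequently $K(H,\eta)=e^{\Theta(H)}$ once $\eta$ is large enough in terms of $H$.*

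1.4. **Why an opponent multiplies regret.** Whenever the leading action at a state changes, NPG reacts about half an iteration late on average, and the delay costs regret. If values only increase, these costs have a bounded sum. With an opponent, values can oscillate, and one state can pay many times.

A subgame whose accumulated regret lasts until a time of order $N$ can serve as a timer. From it we build a *comb*: a subgame whose value oscillates with a short period $p$ throughout $[N,2N]$. An amplifier with a comb as its alternative collects regret of order $N/p$, in units of the value range. So $O(p)$ of them double the total, and the result is a timer for a longer comb. The period and depth of our comb are of order at most $1/(\eta H)+\log N$. Counting the doublings that fit into $H$ layers gives Theorem 1.1.

1.5. **What is not claimed.** All results concern (1), with one constant step size shared by both players. The games in Theorems 1.1 and 1.4 depend on $\eta$. The matching exponents and the lower bounds in Corollary 1.3 and Theorem 1.5 allow arbitrarily many states. For $\eta$ between $H^{-3/2}$ and $\eta_0(H)$ we only place $\log K$ between $c\sqrt H$ and $CH$. We do not address the one-player question of whether $H^2$ is needed in (2).

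1.6. **Related work.** The discounted form of (2) is due to Agarwal, Kakade, Lee and Mahajan [3]. The use of per-state regret goes back to Even-Dar, Kakade and Mansour [4]. Nanda and Chen [5] treat NPG as smoothed policy iteration on averaged action-values, and Müller and Cayci [6] identify the one-player NPG flow with the entropy-regularization path. Our proof of Theorem 1.2 adapts that viewpoint to two players and estimates the discretization error.

Guarantees for general zero-sum Markov games typically use a modified method, with separated time scales [7], or with optimism and separately updated value estimates [8, 9]. Constant-step multiplicative weights can fail already in matrix games [10], and even its optimistic version can have a slow last iterate there [11]. Those examples rely on simultaneous moves. Condon's counterexamples to simultaneous policy improvement in turn-based games [12] need cycles. Our games have neither feature. The exponential lower bound of Li, Wei, Chi and Chen [13] concerns ordinary softmax policy gradient. We know of no earlier superpolynomial lower bound for (1) in turn-based zero-sum games.

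We borrow three ideas. The amplifier comes from [2]. Producing many oscillations by repeated folding is Telgarsky's device [14]. The averaging in Proposition 5.1 is a discrete form of the occupation-time formula for local times [15, Chapter VI].

## 2. Preliminaries

We describe games through the sequences of values that NPG produces in them. For a sequence $f=(f_t)_{t\ge0}$, the capital letter denotes its partial sums, $F(t)=\sum_{k<t}f_k$. Fix $\beta>0$ and put

$$\phi(x)=\frac1\beta\log\frac{1+e^{\beta x}}2,\qquad r(x,\delta)=\phi(x+\delta)-\phi(x)-\delta\phi'(x).$$

Given sequences $f,g$, write $\delta=f-g$, $D=F-G$ and $q_t=\phi'(D(t))$. The two *gates* are

$$(f\vee g)_t=q_tf_t+(1-q_t)g_t,\qquad(f\wedge g)_t=(1-q_t)f_t+q_tg_t.$$

The *regret* of either gate is $\rho(t)=\sum_{k<t}r(D(k),\delta_k)$.

A *circuit* is a finite list of gates. A *signal* is a combination $\lambda_0+\sum_i\lambda_iy^i$ of gate outputs with $|\lambda_0|+\sum_i|\lambda_i|\le1$. The inputs of each gate are signals formed from earlier gates. The *depth* of a gate is one more than the largest depth of a gate it uses, and constants have depth $0$. All signals take values in $[-1,1]$.

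**Lemma 2.1.** *Let $d=\lfloor H/2\rfloor$ and $\beta=\eta(H-d)/2$. Suppose a circuit has $n$ gates, depth at most $d$, and last output $y$. Then some two-action game of horizon $H$ with $2n+2$ states satisfies $V^{\pi_t,1}(s_0)=\frac{H-d}2(1+y_t)$ for all $t$.*

*Proof.* Take absorbing states *win* and *lose*. The only nonzero reward is $1$, paid in *win* at each layer $h>d$. Give each gate a state, owned by Max for $\vee$ and by Min for $\wedge$. Give it also a twin state with the opposite owner and negated inputs.

A gate of depth $k$ and its twin act at layer $d+1-k$. At other layers both actions leave the state unchanged. The action for an input $\lambda_0+\sum\lambda_iy^i$ moves with probability $|\lambda_i|$ to gate $i$ or its twin, according to the sign of $\lambda_i$. It divides the remaining probability between *win* and *lose* with difference $\lambda_0$.

By (1), the logit difference at a state is $\pm\eta$ times the cumulative action-value difference. Induction on depth shows that every gate has the stated value, and every twin has it with the output negated. Let $s_0$ be the last gate. □

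From now on $d$ and $\beta$ are as in Lemma 2.1. Thus $\eta H/4\le\beta\le\eta H/2$, and differences of signals are multiplied by at least $H/4$ in the game.

Put $\operatorname{smax}(y,z)=z+\phi(y-z)$ and $\operatorname{smin}(y,z)=-\operatorname{smax}(-y,-z)$. The function smax is monotone and commutes with adding a constant to both arguments. It is at least the mean, and it lies between $\max-\beta^{-1}\log2$ and $\max$.

**Lemma 2.2.**

1. *The partial sums of $f\vee g$ are $\operatorname{smax}(F,G)-\rho$. Those of $f\wedge g$ are $\operatorname{smin}(F,G)+\rho$.*
2. *$0\le r(D(t),\delta_t)\le|\delta_t|\,|q_{t+1}-q_t|$. If $|x|\ge\Delta$ for all $x$ between $D(t)$ and $D(t+1)$, then $|q_{t+1}-q_t|\le\min\{1,\beta|\delta_t|e^{-\beta\Delta}\}$.*
3. *On any time interval, $\sum|q_{t+1}-q_t|\le1+2\sum\min\{1,\beta\delta_t^-\}$. The same holds with $\delta_t^+$.*
4. *$r(x,\delta)$ is nondecreasing in $|\delta|$ for each sign of $\delta$. For $|\delta|\le1$, we have $\int_{|x|\le1+1/\beta}r(x,\delta)\,dx\ge\delta^2/5$.*
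5. *If $\beta\le1$ and $0<|\delta|\le1$, then $\sum_{j\in\mathbb Z}r(x+j\delta,\delta)=|\delta|/2+O(e^{-9/\beta})$, uniformly in $x$.*

*Proof.* Part 1 follows by telescoping $\phi(D(t))$. Part 2 follows from convexity and $\phi''(x)\le\beta e^{-\beta|x|}$. For part 3, the upward and downward variations of $q$ differ by at most $1$.

For the rest, use $r(x,\delta)=\delta^2\int_0^1(1-v)\phi''(x+v\delta)\,dv$. Monotonicity follows from convexity. The integral in part 4 is at least $\frac{\delta^2}2\int_{-1/\beta}^{1/\beta}\phi''=\frac{\delta^2}2\tanh\frac12\ge\delta^2/5$.

Finally, $\phi''$ is a logistic density. Its Fourier transform at $\xi$ is $y/\sinh y\le2e^{-y/2}$, where $y=\pi|\xi|/\beta$. So the transform of $r(\cdot,\delta)$ equals $\delta^2/2$ at zero and has modulus at most $\delta^2e^{-\pi|\xi|/(2\beta)}$. Poisson summation over the frequencies $2\pi j/\delta$ gives part 5. □

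## 3. Chains of amplifiers

Fix a tolerance $\ell\ge1+1/\beta$.

**Definition 3.1.** A *chain* is a sequence $x^0=0$, $x^{j+1}=x^j\vee w^j$ for $j<n$, whose *exits* $w^j$ are signals with $w^j_t\le-1/16$ for all $t$. It is *$\alpha$-admissible* if $W^j(t)\le\ell-\alpha t$ for all $j,t$. With $\rho_i$ the regret of gate $i$, put

$$M_j(t)=\sum_{i<j}\big(\rho_i(t)+\beta^{-1}\log2\big),\qquad M_j=M_j(\infty).$$

We omit the index when $j=n$, and call $M$ the *mass*.

Let $\chi_t$ be the probability that play under $\pi_t$ passes through all $n$ gates without exiting. Put $Y_j(t)=X^j(t)+M_j(t)$. Lemma 2.2(1) gives

$$e^{\beta Y_{j+1}(t)}=e^{\beta Y_j(t)}+e^{\beta(W^j(t)+M_j(t))},$$

and gate $j$ continues with probability $e^{\beta(Y_j(t)-Y_{j+1}(t))}$. Therefore

$$\frac1{\chi_t}=e^{\beta(X(t)+M(t))}=1+\sum_{j<n}e^{\beta(W^j(t)+M_j(t))},\qquad\frac{1-\chi_t}{16}\le-x_t\le1-\chi_t.\tag{3}$$

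Call the chain *stuck* at time $t$ if $\chi_t\le1/2$. Adding gates on top preserves this property. Max can secure the signal value $0$ by never exiting. Hence

$$\text{a chain of depth at most }d\text{ that is stuck at }t\text{ gives a game with }\operatorname{gap}(\pi_t)\ge H/128.\tag{4}$$

The next lemma describes an admissible chain by its mass alone, whatever its exits are.

**Lemma 3.2.** *An $\alpha$-admissible chain with $\alpha\ge1/8$ has finite mass and satisfies:*

1. *$M_{j+1}\le9M_j+27\ell$ for each $j$.*
2. *$|x_t|\le e^{\beta(M+\ell-\alpha t)}$, and $X(\infty)=-M$.*
3. *$M(t)\ge\min\{\alpha t,M\}-17\ell$ and $X(t)\le-\min\{\alpha t,M\}+18\ell$.*

*Proof.* By (3), $X^j(t)\ge-M_j(t)$. Both inputs of gate $j$ lie in $[-1,0]$, so Lemma 2.2(2) gives

$$\rho_j(t+1)-\rho_j(t)\le\min\big\{1,\ \beta e^{\beta(M_j(t)+\ell+1-\alpha t)}\big\}.\tag{5}$$

If $M_j$ is finite, the sum over $t$ is at most $8(M_j+\ell+1)+10$. This proves finiteness and part 1.

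Since $M_j(t)\le M(t)-(n-j)\beta^{-1}\log2$, we have

$$\sum_{j<n}e^{\beta M_j(t)}\le e^{\beta M(t)}.\tag{6}$$

Part 2 follows from (3) and (6).

For part 3, put $\psi(t)=\alpha t-M(t)-\ell-1$. By (5) and (6), $M(t+1)-M(t)\le\beta e^{-\beta\psi(t)}$. When $\psi(t)\ge6$, this is at most $1/(6e)<1/16$. So if $\psi(t)\ge6$, then $\psi(t+k)\ge6+k/16$ for all $k\ge0$, and summing the increments gives $M-M(t)\le17$. Otherwise $M(t)\ge\alpha t-\ell-7$. This proves the first inequality. The second follows because (3) and (6) give $e^{\beta X(t)}\le e^{-\beta M(t)}+e^{\beta(\ell-\alpha t)}$. □

**Lemma 3.3** (seeds). *Let $T_0\ge1$ be an integer. Some $\frac14$-admissible chain with constant exits and at most $2+2\beta T_0$ gates is stuck at every $t\le T_0$. If $\beta\ge\beta_0(T_0)$, then $T_0+1$ gates suffice. In both cases the mass is at least $T_0/32$.*

*Proof.* With all exits equal to $-1$, the last term in (3) is at least $1$ for $t\le(n-1)\beta^{-1}\log2$. This gives the first claim.

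For the second, take $w^0=-1$ and $w^j=-a_j$, where $\frac12>a_1>\dots>a_{T_0}>\frac{T_0}{2T_0+2}$. Let $\beta\to\infty$. Then $x^1\to(-\frac12,0,0,\dots)$. Suppose the limit of $x^j_t$ lies in $[-\frac12,-a_j)$ for $t<j$ and is zero afterwards. Then the limit of $X^j(t)+a_jt$ is negative for $1\le t\le j$ and positive for $t>j$. So in the limit gate $j$ exits with probability $1/2$ at time $0$, with probability $1$ at times $1,\dots,j$, and never afterwards. This carries the induction to $j+1$, and the last gate gives the claim.

The mass bound follows from (3) and Lemma 3.2(2). □

**Lemma 3.4** (timers). *Let $N$ be a power of $4$ with $N\ge10^6(\ell+\beta^{-1}\log N)$. Every $\frac18$-admissible chain of mass at least $N$ has an index $j$ for which $b=-x^j$ and $m=M_j$ satisfy*

$$\begin{gathered}0\le b_t\le1,\qquad B(\infty)=m\in[N/1000,\,N/100],\qquad\sum_{t\ge N/2}b_t\le\min\{N^{-6},16/\beta\},\\ t-NB(t)/m\le18000\,\ell-t\quad\text{for }t\le N/2.\end{gathered}\tag{7}$$

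*Proof.* Take the last $j$ with $M_j\le N/100$. Lemma 3.2(1) gives $m\ge N/1000$. Part 2 of that lemma gives $b_t\le e^{-\beta t/16}$ for $t\ge N/2$, and summing bounds the tail. Part 3 gives $NB(t)/m\ge\min\{12t,N\}-18000\ell$, and the minimum is at least $2t$ for $t\le N/2$. □

We call such a signal $b$ a *timer at scale $N$*.

## 4. Two combs

**Definition 4.1.** A signal $u$ is a *comb at scale $N$ with width $p$* if:

- (C1) $|u_t|\le1/32$ and $U(t)\le\ell$ for all $t$.
- (C2) $U(N)\ge-p-\beta^{-1}\log N$, and $|U(t)-U(N)|\le p$ for $N\le t\le2N$.
- (C3) $\sum_{N\le t<2N}u_t^2\ge c_0N$.

Here $c_0\in(0,1]$ is an absolute constant small enough for both constructions below.

Each construction uses a small absolute constant $\varepsilon$. Within this section, $C$ and implied constants do not depend on $\varepsilon$. Times $t<N/2$ are *early* and the others are *late*. For $L\ge0$ and $\omega_t=e^{-\beta\varepsilon(t-L)^+}$, splitting the sum at $L+1$ gives

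$$\sum_{t\ge0}\min\{1,C\beta\varepsilon\omega_t\}\le(L+2)\min\{1,C\beta\varepsilon\}+C.\tag{8}$$

**Lemma 4.2** (the tree comb). *There is a constant $C_1$ with the following property. Let $\ell=1+1/\beta$ and $N\ge C_1(\ell+\log N)$. From a timer at scale $N$ one can build a comb of width $p\in[10^6\ell,\,C_1(\ell+\log N)]$, with additional depth at most $\log_2N$.*

*Proof.* Let $p$ be the least power of $2$ above $C'(\ell+\log N)/\varepsilon$, where $C'\ge10^6$ is a large constant. Put $n=N/p$. For $1\le k\le n$ define

$$\tau_k=N+(k-\tfrac12)p,\qquad f^k=\varepsilon(1-\tau_kb/m),\qquad u^k=f^k\wedge(-f^k).$$

For small $\varepsilon$ each $f^k$ is a signal, and $|f^k_t|\le2000\varepsilon$. The *tooth* $u^k$ equals $-f^k_t\tanh(\beta F^k(t))$ at time $t$. Let $u$ be the output of a complete binary tree of $\vee$ gates with leaves $u^1,\dots,u^n$, in this order. At each time, every output in the tree is a convex combination of the teeth below it.

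We first show that every gate has total regret at most $1$.

*Early times.* Put $L=18000\ell$. By (7), $F^k(t)\le\varepsilon(L-t)$. Hence each tooth has $|q_{t+1}-q_t|\le\min\{1,C\beta\varepsilon\omega_t\}$, and $|u^k_t-f^k_t|\le C\varepsilon\omega_t$. Since $b_t\ge0$, the numbers $f^k_t$ are nonincreasing in $k$. So at each tree gate, the left input minus the right input satisfies $\delta_t\ge-C\varepsilon\omega_t$. As $\ell=1+1/\beta$, the right side of (8) is $O(1)$. With Lemma 2.2(3), this shows that the early variation of $q$ is $O(1)$ at every gate.

*Late times.* At a tooth, $\delta_t=2f^k_t\ge-C\varepsilon b_t$. Moreover $u^k_t=-\varepsilon\tanh(\beta F^k(t))+O(\varepsilon b_t)$, and the first term is nondecreasing in $k$. So $\delta_t\le C\varepsilon b_t$ at each tree gate. By (7) and Lemma 2.2(3), the late variation of $q$ is also $O(1)$.

Lemma 2.2(2) now bounds each regret by $C\varepsilon$, which is at most $1$ for small $\varepsilon$. Since $\operatorname{smin}(z,-z)\le0$, we get $U\le\max_kU^k\le1$. This gives (C1).

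By Lemma 2.2(1), $U$ differs from $\beta^{-1}\log\big(n^{-1}\sum_ke^{\beta U^k}\big)$ by at most $\log_2n$. At late times $U^k(t)=-\varepsilon|t-\tau_k|+O(\ell)$. Since $\beta\varepsilon p\ge1$, the sum $\sum_ke^{-\beta\varepsilon|t-\tau_k|}$ is at most four times its largest term. Thus on $[N,2N]$,

$$U(t)=-\beta^{-1}\log n-\varepsilon\min_k|t-\tau_k|+O(\ell+\log N).$$

For large $C'$ the error is at most $\varepsilon p/8$, which gives (C2). It also shows that $U$ changes by at least $\varepsilon p/4$ across each of the $2n$ consecutive intervals of length $p/2$. Cauchy–Schwarz gives $\sum_{N\le t<2N} u_t^2\ge\varepsilon^2N/4$, which is (C3). □

The second comb is needed only for Theorem 1.4. Its gates switch many times, so their regrets are large. We arrange for the regrets of the two players to cancel.

**Lemma 4.3** (the folded comb). *There is a constant $C_2$ with the following property. Suppose $\beta\log N\le1$, $\ell\ge C_2\beta^{-1}\log N$ and $N\ge4C_2\ell$. From a timer at scale $N$ one can build a comb of width $p\in[10^6\ell,\,C_2\ell]$, with at most $3\log N$ additional gates.*

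*Proof.* We choose a large $C'\ge10^6$, then a small $\varepsilon$, and then $C_2=\max\{4C',1/\varepsilon\}$. Implied constants depend on none of these. Let $p$ be the least power of $4$ that is at least $C'\ell$. Then $\beta^{-1}\log N\le\varepsilon\ell$ and $e^{-\beta\varepsilon p/10}\le N^{-6}$.

Put $p_k=4^{-k}N$, $\lambda_k=1-4^{-k-1}$, $\varepsilon_0=\varepsilon$ and $\varepsilon_{k+1}=\lambda_k\varepsilon_k\ge2\varepsilon/3$. Start from $f^0=\varepsilon(1-Nb/m)$. While $p_k>p$, set $\kappa=\varepsilon_kp_{k+1}b/m$ and

$$v=\lambda_kf^k\wedge\lambda_k(2\kappa-f^k),\qquad v'=\lambda_k(f^k-2\kappa)\wedge\lambda_k(4\kappa-f^k),\qquad f^{k+1}=v\vee v'.$$

The coefficient of $b$ in $4\kappa$ is at most $4000\varepsilon\cdot4^{-k-1}$. So all inputs are signals bounded by $3000\varepsilon$.

The intended shapes are $G_0(t)=t-N$ and

$$G_{k+1}=p_{k+1}-\min\{|G_k-p_{k+1}|,\ |G_k-3p_{k+1}|\}.$$

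On each of the $4^k$ *passes* $[N+ip_k,N+(i+1)p_k]$, $0\le i<4^k$, the function $G_k$ moves between $0$ and $p_k$ with slope $\pm1$. For $k\ge1$ it equals $t-N$ before time $N$ and $2N-t$ after time $2N$. We prove by induction that:

- (i) $F^k(t)\le e_k-\varepsilon_kt$ for $t\le N/2$.
- (ii) $|F^k(t)-\varepsilon_kG_k(t)|\le e_k$ for $t\ge N/2$.
- (iii) $|f^k_t-\varepsilon_kG_k'(t)|\le(k+1)N^{-5}$ for $t\in[N,2N]$ at distance at least $p/10$ from $N+p_k\mathbb Z$.

Here $e_0=18000\varepsilon\ell$ and $e_{k+1}=(1+C\beta)e_k+C/\beta$. Since $k\le\log N\le1/\beta$, all $e_k$ are $O(\varepsilon\ell)$. The case $k=0$ follows from (7).

*Step 1 (early times).* Put $L=e_k/\varepsilon_k$. By (i), both $\wedge$ gates have $D(t)\le2\varepsilon_{k+1}(L-t)$. They therefore follow their first inputs up to $C\varepsilon\omega_t$, and $v_t-v'_t\ge-C\varepsilon\omega_t$. By (8) and Lemma 2.2(2,3), each of the three gates has $\rho(N/2)=O(1+\beta e_k)$. Both first inputs have partial sums at most $\lambda_kF^k$, so Lemma 2.2(1) gives (i) for $k+1$.

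*Step 2 (late regret of the $\wedge$ gates).* For $j=1,2,3$, each pass contains one time at which $G_k=jp_{k+1}$. Call the times at distance less than $p/10$ from it a *$j$-crossing*. Let $n(t)$ be the number of passes completed by time $t$. We claim that all three gates satisfy

$$\rho(t)-\rho(N/2)=\varepsilon_{k+1}n(t)+O(1)\qquad(t\ge N/2).\tag{9}$$

For $v$, (ii) gives $D=2\varepsilon_{k+1}(G_k-p_{k+1})+O(\varepsilon\ell)$. Outside the 1-crossings, $|D|\ge\varepsilon p/8$ if $C'$ is large. There the gate follows its intended input up to $N^{-6}$, and it accrues regret at most $N^{-6}$ per step. For $t\ge3N$ we have $|D(t)|\ge\varepsilon t/3$. So its total late regret outside the crossings is $O(1)$.

On a 1-crossing, (iii) and (7) give $\delta_t=\pm2\varepsilon_{k+1}+O(N^{-4})$, with a fixed sign. Thus $D$ is within $O(N^{-3})$ of an arithmetic progression. The ends of this progression have opposite signs and modulus at least $\varepsilon p/10$. By Lemma 2.2(2), extending it to all of $\mathbb Z$ changes its regret by $O(N^{-6})$. The function $r$ is $O(1)$-Lipschitz here, so Lemma 2.2(5) shows that the crossing contributes $\varepsilon_{k+1}+O(N^{-2})$. There are at most $N$ crossings, and (9) follows. The argument for $v'$ is the same, with 3-crossings.

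*Step 3 (late regret of the $\vee$ gate).* The terms $\varepsilon_{k+1}n(t)$ cancel in the difference $D=V-V'$. Hence

$$D=\varepsilon_{k+1}\big(|G_k-3p_{k+1}|-|G_k-p_{k+1}|\big)+O(\varepsilon\ell).$$

Outside the 2-crossings, $|D|\ge\varepsilon p/8$. On a 2-crossing, $v$ follows its second input and $v'$ its first, so again $\delta_t=\pm2\varepsilon_{k+1}+O(N^{-4})$. Step 2 therefore applies up to time $3N$.

After time $3N$, either both $\wedge$ gates follow their first inputs or both follow their second. So $|\delta_t|\le C(b_t+e^{-\beta\varepsilon t/3})$, and the sum of these terms is $O(1)$. This proves (9).

*Step 4 (cancellation).* In Lemma 2.2(1), regret enters with a plus sign at $\wedge$ and a minus sign at $\vee$. So $n(t)$ cancels from $F^{k+1}$. Maxima and minima do not increase a uniform error. The remaining error is therefore at most $e_k+O(1/\beta)+O(1+\beta e_k)$, which gives (ii). Away from all crossings the three gates follow their intended inputs up to $N^{-6}$, which gives (iii).

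Let $u=f^k$ for the index $k\ge1$ with $p_k=p$. By (i) and (ii), $U\le2\varepsilon p\le\ell$ for small $\varepsilon$, so (C1) holds. Property (ii) gives (C2), and (iii) gives (C3). □

## 5. Multiplying regret, and the two lower bounds

**Proposition 5.1.** *Let $b$ be a timer and $u$ a comb of width $p\ge10^6\ell$, both at scale $N$. Put $\gamma=p+\beta^{-1}\log N$ and suppose $N\ge10^6\gamma/c_0$. Consider an $\alpha$-admissible chain of mass at least $N$, where $\alpha\le1/4$ and $\alpha'=\alpha-2001\gamma/N\ge1/8$.*

*Then one can add at most two gates, with exits formed from constants, $b$ and $u$, so that the chain is $\alpha'$-admissible and its mass increases by at least $c_0N/(200p)$.*

*Proof. Step 1 (a constant exit hides the chain below).* Put $\alpha_1=\alpha-\gamma/N$ and $y=x\vee(-\alpha_1)$. For $N\le t\le2N$, Lemma 3.2(3) gives

$$X(t)+\alpha_1t\le18\ell-\gamma\le-\beta^{-1}\log N.$$

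So the new gate continues with probability at most $1/N$, and

$$|y_t+\alpha_1|\le1/N\qquad(N\le t\le2N).\tag{10}$$

If its regret $\rho(N)$ is at least $N/p$, we are done. Otherwise Lemma 2.2(1) gives $-N/p-\ell\le Y(N)+\alpha_1N\le0$.

*Step 2 (a family of exits).* Put $z_0=Y(N)+\alpha_1N-U(N)/2$. For $|z-z_0|\le p$, define

$$w^z=\tfrac12u-\alpha_1+\frac zm\,b.$$

By (C1) and (C2), $z\le2\gamma$ and $|z|\le N/p+2\gamma$. Hence $|z|/m\le0.003$. It follows that $w^z$ is a signal and that $w^z_t\le-1/16$. Since $0\le B(t)\le t$,

$$W^z(t)\le\ell/2-\alpha_1t+2000\gamma t/N\le\ell-\alpha't.$$

So the chain ending in $y\vee w^z$ is $\alpha'$-admissible for every such $z$.

*Step 3 (averaging over $z$).* Fix $N\le t<2N$, and let $D^z$ and $\delta^z$ be the differences at the gate $y\vee w^z$. By (10), (C2) and (7),

$$|D^z(t)-(z_0-z)|\le p/2+2,\qquad|\delta^z_t+u_t/2|\le2/N.$$

The map $z\mapsto D^z(t)$ is affine, its slope has modulus at most $1$, and its range contains $[-\ell,\ell]$. If $|u_t|\ge8/N$, then $\delta^z_t$ has the sign of $-u_t$ and modulus at least $|u_t|/4$. Lemma 2.2(4) then gives

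$$\int_{z_0-p}^{z_0+p}r(D^z(t),\delta^z_t)\,dz\ \ge\ \int_{-\ell}^{\ell}r(x,-u_t/4)\,dx\ \ge\ \frac{u_t^2}{80}.$$

By (C3), the sum over $t$ is at least $(c_0N-64/N)/80\ge c_0N/100$. So some $z$ gives regret at least $c_0N/(200p)$. □

Both lower bounds use the following procedure, with parameters $\ell$, $\Lambda$ and an integer $T_0\ge272\ell$.

Start from a seed of Lemma 3.3, with $\alpha=1/4$. While the mass $M$ is below $e^\Lambda$, perform a *round*. Let $N$ be the power of $4$ in $(M/4,M]$. Take a timer from the chain, build one comb from it, and apply Proposition 5.1 with this comb $\lceil800p/c_0\rceil$ times.

A round adds at least $4N$ to the mass, so it at least doubles it. There are therefore at most $2\Lambda$ rounds. Each raises the depth by $O(p+\log N)$ and lowers $\alpha$ by $O(p\gamma/N)$. The size conditions on $N$, and the requirement that $\alpha$ stay at least $1/8$, all hold provided

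$$\sum_{\text{rounds}}\frac{p\gamma}N\le c_1\tag{11}$$

for a small absolute constant $c_1$.

At the end, add one gate with exit $-1/16$. By Lemma 3.2(3), the chain beneath it has $M(t)\ge t/16$ for $272\ell\le t\le8M$. By (3), the final chain is stuck at these times. The seed covers the earlier times, so the chain is stuck at every $t\le e^\Lambda$. In view of (4), it remains to check (11) and to bound the depth by $d$.

*Proof of Theorem 1.1.* Use tree combs, with

$$\ell=1+1/\beta,\qquad T_0=\lceil C_3\ell^2\log(2\ell)\rceil,\qquad\Lambda=c_2\min\{\beta d,\sqrt d\}.$$

A round starting at mass $M$ has $p\gamma/N=O\big((\ell^2\log M+\ell\log^2M)/M\big)$. The masses start at $T_0/32$ or more and at least double. So the sum in (11) is $O\big((\ell^2\log T_0+\ell\log^2T_0)/T_0\big)$. This tends to $0$ as $C_3\to\infty$, uniformly in $\ell\ge1$. Fix $C_3$ so that (11) holds.

The hypothesis on $\eta$ says that $\beta d$ exceeds a large multiple of $\log d$. If $\beta\le1$, the seed has $O(\beta^{-1}\log(4/\beta))$ gates, which is then at most $d/2$. If $\beta\ge1$, then $T_0$ is bounded by an absolute constant. The two alternatives of Lemma 3.3 then bound the number of seed gates by an absolute constant too.

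The rounds add depth $O(\Lambda(1+1/\beta+\Lambda))=O(c_2d)$. For small $c_2$ and large $H$, the total depth is at most $d$. □

*Proof of Theorem 1.4.* Here $\beta\le d^{-1/3}$. Use folded combs, with

$$\Lambda=c_2\sqrt{\beta d},\qquad\ell=C_2\Lambda/\beta,\qquad T_0=\lceil C_3\ell^2\rceil,$$

where $c_2\le1$. Choosing the constant $C$ of the theorem last, we may assume $\Lambda\ge1$. Every round has $\log N\le\Lambda\le1/\beta$, so Lemma 4.3 applies. Both $p$ and $\gamma$ are $O(\ell)$. The sum in (11) is thus $O(\ell^2/T_0)$, and we fix $C_3$ to make it at most $c_1$.

The seed has $O(\beta\ell^2)$ gates. The rounds, including their combs, use $O(\Lambda\ell)$ gates. Both counts are $O(\Lambda^2/\beta)=O(c_2^2d)$. For small $c_2$ the circuit has at most $d$ gates. So its depth is at most $d$, and the game has at most $2d+2\le H+2$ states. □

## 6. The upper bounds

*Proof of Theorem 1.2.* Fix a layer $h$ and a state, and suppress both from the notation. Write $Q_t,V_t$ for the values under $\pi_t$. Put $A=|\mathcal A|$, $\lambda=\eta^{-1}\log A$, and

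$$L_t=\sum_{k<t}Q_k,\qquad U_t=\sum_{k<t}V_k,\qquad\Phi_t=\frac1\eta\log\Big(\frac1A\sum_ae^{\varsigma\eta L_t(a)}\Big).$$

*Step 1 (regret controls the last iterate).* We have $\Phi_t=\varsigma U_t+\sum_{k<t}r_k$, where

$$r_k=\eta^{-1}\log\mathbb E_{\pi_k}e^{\varsigma\eta(Q_k-V_k)}\ge0.$$

Also $\Phi_t\le\varsigma\langle\pi_t,L_t\rangle\le\max_a\varsigma L_t(a)\le\Phi_t+\lambda$. Let $m_h$ be $\lambda$ plus the largest value of $\sum_{k\ge0}r_k$ at layer $h$, and let $E_h=\sum_{i\ge h}m_i$. Then

$$0\le\varsigma\big(\langle\pi_t,L_t\rangle-U_t\big)\le\max_a\varsigma\big(L_t(a)-U_t\big)\le m_h.$$

Suppose $\pi'$ agrees with $\pi_t$ on Min's states. Then $\langle\pi',L_t\rangle-U_t\le m_h$ at every state of layer $h$. Since $L^h_t=tR^h+P^hU^{h+1}_t$, backward induction gives $tV^{\pi',h}-U^h_t\le E_h$. Symmetrically, $tV^{\pi',h}-U^h_t\ge-E_h$ if $\pi'$ agrees with $\pi_t$ on Max's states. Hence

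$$\operatorname{gap}(\pi_t)\le2E_1/t,\qquad|tQ_t-L_t|\le E_{h+1}.\tag{12}$$

*Step 2 (the first bound).* We have $r_0\le H$, and Hoeffding's lemma gives $r_t\le\eta H^2/8$.

For $t\ge1$ let $Z(a)=\eta\big(\max_{a'}\varsigma L_t(a')-\varsigma L_t(a)\big)\ge0$, with $a\sim\pi_t$. Then $\Pr(Z>z)\le Ae^{-z}$, so $\mathbb EZ^2\le(1+\log A)^2+1\le9\log^2A$. By (12), $\varsigma\eta Q_t$ equals a constant, minus $Z/t$, plus a term of modulus at most $\eta E_{h+1}/t$.

Separate the last two terms by Cauchy–Schwarz. To the first apply $\log\mathbb Ee^{-\theta(Z-\mathbb EZ)}\le\theta^2\mathbb EZ^2/2$, valid for $\theta\ge0$. To the second apply Hoeffding's lemma. This gives $r_t\le\eta(E_{h+1}+3\lambda)^2/t^2$.

Since $\sum_{t\ge1}\min\{x^2,y^2/t^2\}\le2xy$ for $x,y\ge0$,

$$\sum_{t\ge0}r_t\le H+\frac{\eta H}{\sqrt2}(E_{h+1}+3\lambda)\le\eta H(E_{h+1}+4\lambda).$$

Thus $E_h\le(1+\eta H)(E_{h+1}+4\lambda)$, and $E_1\le4\lambda H(1+\eta H)^H$. Now apply (12).

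*Step 3 (the second bound).* By convexity, $r_t\le r'_t:=\varsigma\langle\pi_{t+1}-\pi_t,Q_t\rangle$. Moreover

$$V_{t+1}-V_t=\varsigma r'_t+\langle\pi_{t+1},Q_{t+1}-Q_t\rangle.$$

Let $J_h$ be the largest total variation of $(V_t)$ at layer $h$, with $J_{H+1}=0$. The absolute values of the last term sum to at most $AJ_{h+1}$. Telescoping gives $\sum_tr'_t\le H+AJ_{h+1}$, and hence $J_h\le H+2AJ_{h+1}$. Solving this recursion yields $E_1\le H\lambda+H(2A)^H/2$. Apply (12) again. □

*Proof of Corollary 1.3.* Theorem 1.2 gives $K\le8H\eta^{-1}e^{\eta H^2}$. In its range, Theorem 1.1 gives $K\ge\exp(c\min\{\eta H^2,\sqrt H\})$. Parts 1 and 2 follow.

For part 3, the choice $\eta=H^{-2}$ in Theorem 1.2 gives $K\le8e(\log2)H^3\le16H^3$. For $\eta\ge C'\log H/H^2$, with $C'$ large, Theorem 1.1 gives $K\ge H^3$. For smaller $\eta$, the bound of [2, Corollary 1.3] quoted in Section 1.2 gives $K\ge(H-1)/(8\eta)\ge cH^3/\log H$. □

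## 7. The large-step limit is exponentially slower than policy iteration

As $\beta\to\infty$, a gate averages its inputs at time $0$ and afterwards follows the sign of $D$. In a fixed circuit, the signals on $[0,N]$ converge to these limits, provided every limiting $D(t)$ is nonzero for $1\le t\le N$. In this limit an oscillation can be amplified directly.

*Proof of Theorem 1.5.* We work with limiting signals on $[0,N]$.

*Step 1 (small oscillations).* Let $\iota=0\vee(-1)=(-\frac12,0,0,\dots)$. For $1\le k\le N$, the gate $\iota\vee\big(-\frac1{2k+1}\big)$ has no ties. Its output is $-\frac1{2k+1}$ on $[1,k]$ and zero afterwards. Cancelling its value at time $0$ with a multiple of $\iota$ shows that $\mathbf 1_{[1,k]}/(6N)$ is a signal of depth $2$. By taking combinations, so is every sequence that vanishes at time $0$ and is bounded by $1/(12N^2)$.

For $i\in\mathbb Z/3$, let $e^i_0=0$. For $t\ge1$, let $e^i_t=2$ if $t\equiv i$ and $e^i_t=-1$ otherwise. All three $\theta e^i$ are signals of depth $2$ when $\theta=1/(24N^2)$.

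*Step 2 (one layer amplifies them).* Suppose all $\theta e^i$ are signals and $\theta\le10^{-3}$. Put $\lambda=1/(1+3\theta)$. We list values at times $t\equiv i,i+1,i+2$, with $t\ge1$, in units of $\lambda\theta$. Take $g=e^i=(2,-1,-1)$ and form two gates:

| gate | $f$ | $f-g$ | $D$ | output |
|---|---|---|---|---|
| $f\vee g$ | $-e^{i+2}=(1,1,-2)$ | $(-1,2,-1)$ | $(-\frac12,-\frac32,\frac12)$ | $(2,-1,-2)$ |
| $f\wedge g$ | $-e^{i+1}=(1,-2,1)$ | $(-1,-1,2)$ | $(\frac12,-\frac12,-\frac32)$ | $(2,-2,1)$ |

In each row $f-g$ has zero sum over a period. The listed $D$ is therefore obtained by setting $f_0$ to the listed value of $D(1)$. This uses a multiple of $\iota$ with coefficient of modulus at most $3\lambda\theta$, so $f$ is a signal.

Mixing the outputs with weights $\frac34$ and $\frac14$ gives

$$(2,-\tfrac54,-\tfrac54)=\tfrac{13}{12}e^i-\tfrac16.$$

Removing the constant and the value at time $0$ needs coefficients of total modulus at most $3\theta$. After one more multiplication by $\lambda$, all $\theta'e^i$ are signals, where $\theta'=\frac{13}{12}\lambda^2\theta\ge1.07\,\theta$. The depth has increased by one.

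*Step 3 (conclusion).* At depth $O(\log N)$ we reach $\theta\ge10^{-3}$. Finish with a gate whose two inputs both equal $\theta e^0$; it reproduces its input for every $\beta$. The depth is at most $d$ when $N=\lfloor e^{cH}\rfloor$ and $c$ is small.

Over any three consecutive times the output has range $3\theta$. So for all large $\beta$, one of the three values is at least $10^{-3}$ from the value of the game, in signal units. The duality gap dominates this distance, and Lemma 2.1 multiplies it by at least $H/4$. The upper bound on $K$ is the second bound of Theorem 1.2. □

## 8. What remains

8.1. **The exponent at moderate step sizes.** At $\eta=1$ we know only that $c\sqrt H\le\log K\le CH$. The square root arises because each round builds a new comb, whose depth and width are of order $\log N$. Section 7 avoids this cost by amplifying one fixed oscillation, but it needs a step size large enough to resolve exponentially small signals.

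8.2. **Two further questions.** Theorem 1.4 becomes superpolynomial when $\eta H^2/\log^2H\to\infty$. We do not know whether games of polynomial size have the exact threshold of Corollary 1.3. We also do not know whether an optimistic version of (1), which is designed to anticipate the next action-value, can move the threshold.

## 9. Verification

The proofs have not been machine-checked, and none relies on a numerical experiment. Apart from elementary analysis, they use Hoeffding's lemma, Poisson summation and the Fourier transform of the logistic density. The lower bound in Corollary 1.3(3) also uses [2, Corollary 1.3].
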